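# Dimension-Free Communication Without Uniform Convexity in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free guarantees for distributed dual averaging rest on a strongly convex proximal function of bounded range. We show that no such function is needed to make the number of communication rounds independent of the dimension. We give an explicit norm on $\mathbb R^d$ for which every uniformly convex proximal function has range $\Omega(\log d)$. Nevertheless, on any fixed connected graph and with unrestricted local computation, Lipschitz convex problems on its unit ball can be solved to error $O(\log^2N/\sqrt N)$ in $N$ rounds, uniformly in $d$ and with two vectors per message. The same holds on products of such balls. The exponent $1/2$ is best possible: in every Banach space without a proximal function, protocols with polynomial-length messages have error $\Omega(\sqrt{\log N/N})$ on large products of some finite-dimensional section of the ball. The main tool is an inequality for the area enclosed by a martingale of planar curves. It also shows that sublinear growth of the $N$-step UMD constants of a Banach space does not imply superreflexivity.

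## I. Introduction

When can a network solve a convex problem in a number of communication rounds that does not depend on the dimension? We consider the problem
$$
\underset{x}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}
$$
over a compact convex set. Each $f_i$ is convex, $L$-Lipschitz in a given norm, and known only to processor $i$.

Distributed dual averaging (DDA) [2] gives a sufficient condition. If the feasible set carries a $1$-strongly convex proximal function of range $R^2$, then about $L^2R^2/\epsilon^2$ rounds suffice on a fixed graph. Tsianos, Lawlor and Rabbat [1] charge separately for communication and computation and let the processors communicate less often. In their bounds $R$ enters both costs. Later methods need only $O(1/\epsilon)$ rounds [3], [4], which is optimal in Euclidean space for a broad class of algorithms [5]. These methods again use a strongly convex proximal function. Area convexity [6], [7] weakens this requirement for box-simplex games, but a factor $\log d$ remains.

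There is a good reason to expect that some proximal function is necessary. In online convex optimization, dimension-free regret bounds essentially require a uniformly convex one [8]. On the unit ball of a Banach space, such a function exists exactly when the space is superreflexive [9], [10]. The natural conjecture is that superreflexivity also marks the limit of dimension-free distributed optimization.

This paper disproves that conjecture and determines how large the failure can be. The main result, Theorem 2, gives a non-superreflexive norm in which $N$ rounds yield error $O(\log^2N/\sqrt N)$ on a fixed graph, in every dimension. In the same norm, the number of subgradients needed by a deterministic method with feasible queries is unbounded in the dimension. Theorem 3 shows that a dimension-free rate $o(\sqrt{\log N/N})$ does force a proximal function to exist. So the rate of DDA is, up to logarithms, the point at which uniform convexity becomes necessary. Theorem 1 determines the round complexity for monotone vectors up to a constant factor. Our upper bounds do not restrict local computation. Our lower bounds on rounds concern variables with many blocks, an even number of processors, and messages of polynomial length.

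We first reduce the number of rounds to the norm of an $N$-step martingale transform. This reduction is only a tool. It uses Burkholder's potential functions [14], whose links to differences of convex functions and to online learning appear in [15], [16], and pointer chasing in the style of Nisan and Wigderson [17]. The contribution is to estimate the transform when uniform convexity is absent.

That problem has its own history. Without superreflexivity the $N$-step transform norms, or UMD constants, grow at least like $\sqrt N$, and the trivial upper bound is of order $N$; see [11], [12]. Wenzel [11] posed the problem of finding the true growth for the summation operator. Linear growth there would have made sublinear growth a characterization of superreflexivity. Theorem 1 treats that operator. It is also a test case for comparing UMD and Hilbert transform constants, and related estimates may exist in recent work on that comparison. Our main claims are Theorems 2 and 3, which concern spaces rather than operators. The space in Theorem 2 is an interpolation space of the kind studied by Pisier and Xu [13].

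Section II fixes the setting. Section III separates communication from computation and treats monotone vectors. Section IV proves the main result, Section V proves the converse, and Section VI lists open questions.

## II. Distributed Convex Optimization in a Normed Space

A *geometry* is a norm $\|\cdot\|$ on $\mathbb R^d$ together with a compact convex set $\mathcal X$ with nonempty interior. The variable in (1) consists of $M\ge1$ blocks, $x=(x^{(1)},\dots,x^{(M)})\in\mathcal X^M$. The $f_i$ are convex and $L$-Lipschitz for the norm $\frac1M\sum_a\|x^{(a)}\|$. The case $M=1$ is the usual problem.

The $n\ge2$ processors are the vertices of a connected graph. We write $\kappa=n^{-2}\sum_{i,j}\operatorname{dist}(i,j)$ for its mean distance. In one round, each processor sends one message to each neighbor. At the end processor $i$ outputs $\hat x_i\in\mathcal X^M$, and the error is
$$
\mathrm{Err}=\frac1n\sum_iF(\hat x_i)-\min_{\mathcal X^M}F .
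$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Proximal Functions

A *proximal function* of order $q\ge2$ and range $R^2$ is a continuous $\psi:\mathcal X\to[0,R^2]$ with
$$
\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\frac18\|x-y\|^q. \tag{2}
$$
For $q=2$ this is the strong convexity assumed by DDA. Averaging $\psi$ over the blocks gives a proximal function on $\mathcal X^M$ with the same $q$ and $R$, so the guarantees of DDA do not depend on $M$. Every geometry has a proximal function of order $2$. The issue is whether its range stays bounded as $d$ grows.

### B. Martingale Transforms

Martingales are defined on finite probability spaces. Given a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ and deterministic signs $\sigma_k$, write
$$
\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k],\qquad D_k=\mathbb E_k-\mathbb E_{k-1},\qquad S_k=\sum_{j=1}^k\sigma_jD_j,\qquad S=S_N .
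$$
Define
$$
V_N=\sup\mathbb E\|Sx\|=\sup\sum_{k=1}^N\big|\mathbb E\langle D_k\lambda,D_kx\rangle\big|. \tag{3}
$$
The suprema run over filtrations, signs, random $x\in\mathcal X$, and random $\lambda$ with $\|\lambda\|_*\le1$. They agree because $\mathbb E\langle D_k\lambda,D_kx\rangle=\mathbb E\langle\lambda,D_kx\rangle$. The first expression shows that passing from $\mathcal X$ to $\mathcal X^M$ does not increase $V_N$.

We use three classical facts about real random variables [14], [18].

- **(B1)** $\|Sf\|_p\le(p-1)\|f\|_p$ for $p\ge2$.
- **(B2)** $\|\max_k|S_kf|\|_p\le C(p-1)^{-1}\|f\|_p$ for $1<p\le2$.
- **(JN)** If $Y_0=0,Y_1,\dots,Y_N$ is adapted and $\mathbb E_k|Y_N-Y_{k-1}|\le\beta$ for $1\le k\le N$, then $\mathbb EY_N^2\le C\beta^2$.

One example recurs, which we call *binary search*. Let $a$ be uniform on $\{1,\dots,2^N\}$ and let $\delta_a$ be the corresponding unit vector. Let $U_1,\dots,U_N$ be the binary digits of $a-1$, most significant first. Take $\mathcal F_k$ generated by $U_1,\dots,U_k$, and take $\sigma_k=(-1)^k$.

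Let $B_j$ be the interval of indices whose digits first differ from those of $a$ at position $j$. It lies to the left of $a$ exactly when $U_j=1$, and the intervals on the left appear in order of increasing $j$. The vector $\mathbb E_k\delta_a$ gives $B_j$ mass $2^{k-j}$ if $k<j$, and mass zero otherwise. Hence $S\delta_a$ has total mass zero and gives $B_j$ the mass
$$
c_j=\tfrac23(-1)^{j-1}-\tfrac13\,2^{-j},\qquad \tfrac12\le|c_j|\le1 . \tag{4}
$$

## III. Separating Communication from Computation

### A. Rounds and Time

Two bounds, both proved in the Appendix, connect $V_N$ to problem (1).

First, let $N$ be even, let $h\ge1$, and let $\mathcal X$ have a proximal function of order $2$ and range $R^2$. There is a deterministic variant of DDA that uses $N$ rounds, two vectors per message, and $T=Nh$ subgradients per processor, and that satisfies, for every $M$,
$$
\mathrm{Err}\le\frac{3\sqrt2\,LR}{\sqrt T}+\frac{2\kappa LV_N}{N}. \tag{5}
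$$
For a fixed geometry, graph and $N$, its messages can be rounded to $O(M\log M)$ bits at an additional error $O(L/M)$.

Second, fix a geometry, $N$, an even $n$, and an exponent $\alpha\ge2$. For all sufficiently large even $M$, every randomized $N$-round protocol with messages of at most $M^\alpha$ bits has an instance on which
$$
\mathbb E\,\mathrm{Err}\ge\frac{LV_N}{512N}. \tag{6}
$$
This holds on any graph, even if each processor knows its whole function and has unlimited computing power. We refer to this order of quantifiers by the phrase *for many blocks*.

In the time model of [1], a local subgradient takes time $1/n$ and exchanging one vector with one neighbor takes time $r$. On a graph of maximum degree $k_G$, the method in (5) therefore takes time $T/n+2Nk_Gr$. This count omits an auxiliary convex program solved at each iteration. That program does not involve the data, but we do not claim that it is cheap. The point of (5) is that $R$ affects only the computation term.

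### B. Simple Case: Monotone Vectors

Let $\mathcal M_d=\{x:0\le x_1\le\dots\le x_d\le1\}$, with the norm $\|\cdot\|_\infty$. Its elements are distribution functions or calibration curves on $d$ ordered bins. We estimate $V_N$ by viewing $\langle\lambda,x\rangle$ as an area. All functions of a real variable below are continuous and piecewise linear.

**A second moment bound.** Let $\chi$ be a random nondecreasing function on $I=[t_0,t_1]$ with $\chi(t_0)=0$ and $\chi(t_1)\le1$. We claim that
$$
\mathbb E\int_I(S\chi)^2\,d\chi\le2N\,\mathbb E\chi(t_1). \tag{7}
$$
Put $\chi_k=\mathbb E_k\chi$, $\xi_k=D_k\chi$ and $Y_k=S_k\chi$. Since $\mathbb E[Y_{k-1}\xi_k\chi_{k-1}']=0$, we have, at almost every point,
$$
\mathbb E[(Y_k^2-Y_{k-1}^2)\chi']=\mathbb E[\xi_k^2\chi']+\sigma_k\mathbb E[Y_{k-1}(\xi_k^2)'].
$$
Sum over $k$ and integrate the last term by parts, using $Y_{k-1}(t_0)=0$:
$$
\mathbb E\int_IY_N^2\,d\chi=\sum_k\mathbb E\int_I\xi_k^2\,d\chi+\sum_k\sigma_k\mathbb E\int_IY_{k-1}'(t)\big(\xi_k(t_1)^2-\xi_k(t)^2\big)dt. \tag{8}
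$$
The first sum is at most $N\,\mathbb E\chi(t_1)$, because $|\xi_k|\le1$. For the second we use
$$
|Y_{k-1}'|\le2\sum_{j=0}^{k-1}\chi_j',\qquad \mathbb E_j\sum_{k>j}\xi_k(t)^2\le\frac14 .
$$
The latter holds because $\chi(t)\in[0,1]$. Exchanging the sums over $j$ and $k$ bounds the second sum by $\sum_{j=0}^{N-1}\mathbb E\int_I\chi_j'=N\,\mathbb E\chi(t_1)$. This proves (7).

Suppose in addition that $\chi$ is linear on each of $2d$ fixed subintervals. Then also
$$
\mathbb E\int_I(S\chi)^2\,d\chi\le C\log(2d+1). \tag{9}
$$
To see this, note that the increments of $\chi$, together with $1-\chi(t_1)$, form a probability vector $\pi$. By Pinsker's inequality, the first sum in (8) is at most
$$
\sum_k\mathbb E\|\xi_k\|_\infty^2\le\tfrac12\sum_k\mathbb E\,\mathrm{KL}(\mathbb E_k\pi\,\|\,\mathbb E_{k-1}\pi)\le\tfrac12\log(2d+1).
$$
In the second sum, replace $|Y'_{k-1}|$ by its running maximum and sum by parts in $k$. The result is at most $\frac12\sum_i\mathbb E\max_k|S_k\pi_i|$. By (B2) and Hölder's inequality, this is at most $C(2d)^{1-1/p}/(p-1)$. Taking $p=1+1/\log(2d+1)$ gives (9).

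**Areas of monotone pairs.** Write $\Delta_I\phi=\phi(t_1)-\phi(t_0)$. The signed area between the curve $(\phi,\theta)$ and its chord is
$$
\omega_I(\phi,\theta)=\int_I\Big(\phi-\frac{\phi(t_0)+\phi(t_1)}2\Big)d\theta. \tag{10}
$$
This bilinear form is antisymmetric. Let $\phi$ and $\theta$ be random functions, each monotone on $I$ in a possibly random direction, with $|\Delta_I\phi|,|\Delta_I\theta|\le2$. Then
$$
\sum_{k=1}^N\big|\mathbb E\,\omega_I(D_k\phi,D_k\theta)\big|\le C\sqrt{N\;\mathbb E|\Delta_I\phi|\;\mathbb E|\Delta_I\theta|}. \tag{11}
$$
To prove this, subtract the initial values, split each function according to its direction, and rescale. We may then assume that both are nondecreasing, start at $0$, and end at a value at most $1/2$. Let their mean final values be $p$ and $p'$. By antisymmetry we may assume $p'\le p$.

Put $\chi=\phi+\theta$. Since $\omega_I(D_k\theta,D_k\theta)=0$, we may replace $\phi$ by $\chi$ in (11). For suitable signs the left side is then
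$$
\mathbb E\,\omega_I(S\chi,\theta)=\mathbb E\int_IS\chi\,d\theta-\tfrac12\mathbb E\big[S\chi(t_1)\,\theta(t_1)\big].
$$
The purpose of the replacement is that $d\theta\le d\chi$. Cauchy–Schwarz and (7) bound the first term by $\sqrt{4Npp'}$. The second is at most $\sqrt{pp'}$ in absolute value, because $S$ is a contraction on $L_2$. This proves (11). If both functions are linear on $2d$ fixed subintervals, using (9) instead gives the bound $C\sqrt{\log(2d+1)}$.

**Back to vectors.** Given $x,\lambda\in\mathbb R^d$, set $x_0=0$ and define a *staircase* $(\phi,\theta)$ on $I=[0,2d]$, starting at the origin. On $[2t-2,2t-1]$ only $\phi$ moves, linearly from $x_{t-1}$ to $x_t$. On $[2t-1,2t]$ only $\theta$ moves, linearly by $\lambda_t$. The maps $x\mapsto\phi$ and $\lambda\mapsto\theta$ are linear, and
$$
\langle\lambda,x\rangle=\int_I\phi\,d\theta=\omega_I(\phi,\theta)+\tfrac12\phi(2d)\theta(2d).
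$$
For $x\in\mathcal M_d$ and $\|\lambda\|_1\le1$, apply this to the positive and negative parts of $\lambda$. The last term contributes $O(1)$ to (3), by Cauchy–Schwarz and orthogonality of martingale differences. Thus $V_N\le C\sqrt{\min\{N,\log d\}}$ for $d\ge2$.

Conversely, run binary search for $N'=\min\{N,\lfloor\log_2d\rfloor\}$ steps, and let $x$ be the distribution function of $\delta_a$. By (4), $\|Sx\|_\infty\ge|\sum_jc_jU_j|$. Khintchine's inequality gives $V_N\ge c\sqrt{N'}$. With (5) and (6) we obtain the following.

**Theorem 1.** *For $\mathcal M_d$ with the supremum norm and $d\ge2$,*
$$
c\sqrt{\min\{N,\log d\}}\le V_N\le C\sqrt{\min\{N,\log d\}}.
$$
*On a complete graph with an even number of processors, for many blocks and $\epsilon\le cL$, the optimal number of rounds for error $\epsilon$ is*
$$
\Theta\Big(\min\Big\{\frac{L^2}{\epsilon^2},\ \frac{L\sqrt{\log d}}{\epsilon}\Big\}\Big).
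$$

**Two orders.** A second ordering destroys the effect. Let $\mathcal X$ consist of the distribution functions of subprobability measures on a $2^N\times2^N$ grid, with the supremum norm. Reveal a uniform binary string $v$ one digit at a time. Let $v'$ be $v$ with its even-numbered digits flipped, and let $x$ represent the point mass at $(v,v')$. Let $\lambda$ integrate the function
$$
(s,t)\mapsto\tfrac19\operatorname{sign}(s-v)\operatorname{sign}(t-v').
$$
This function combines at most nine quadrant indicators, so $\|\lambda\|_1\le1$. Two strings that first differ at digit $j$ have pairing $(-1)^{j-1}/9$. Hence, for $k<N$,
$$
\mathbb E\langle\mathbb E_k\lambda,\mathbb E_kx\rangle=\frac19\sum_{j=k+1}^N(-1)^{j-1}2^{k-j}
$$
has sign $(-1)^k$ and size at least $1/36$. It vanishes for $k=N$. So $V_N\ge N/36$, and by (6) no dimension-free bound exists for many blocks, although quadrants have finite VC dimension.

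## IV. General Case: The Unit Ball of a Norm

The set $\mathcal M_d$ is a thin part of the ball in which the Lipschitz constant is measured. To refute the conjecture we need a bound on an entire unit ball. For $x\in\mathbb R^d$ set $x_0=x_{d+1}=0$ and $\mathrm{TV}(x)=\sum_{t=0}^d|x_{t+1}-x_t|$. Define
$$
\mathrm{TV}_\eta(x)=\min_{\|y-x\|_\infty\le\eta}\mathrm{TV}(y),\qquad \|x\|_\circ^2=\int_0^\infty\mathrm{TV}_\eta(x)\,d\eta. \tag{12}
$$
The integral is convex, even and homogeneous of degree two. Since $\mathrm{TV}_\eta(x)\ge2(\|x\|_\infty-\eta)_+$, with equality on $\mathcal M_d$, it defines a norm with $\|x\|_\circ\ge\|x\|_\infty$ whose unit ball contains $\mathcal M_d$. This is a version of the real interpolation norm between bounded variation and $\ell_\infty$ [13].

Vectors in this ball can oscillate arbitrarily often. We therefore need (11) without monotonicity.

### A. An Area Inequality for Closed Curves

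For functions on $[0,1]$ that vanish at both ends, write
$$
\omega(\phi,\theta)=\int_0^1\phi\,d\theta,\qquad v(\phi)=\mathbb E\int_0^1|\phi'|,\qquad \omega_k(\phi,\theta)=\mathbb E\,\omega(D_k\phi,D_k\theta).
$$
We show that any two such random functions with $|\phi|,|\theta|\le1$ satisfy
$$
\sum_{k=1}^N|\omega_k(\phi,\theta)|\le A\sqrt{v(\phi)v(\theta)},\qquad A=C\sqrt N\log(2N). \tag{13}
$$
The idea is to remove the oscillations that the filtration cannot yet locate. Those that remain at time $k$ are monotone on the cells of an $\mathcal F_k$-measurable grid.

We begin with the elementary bound
$$
|\omega_k(\xi,\zeta)|=|\omega_k(\zeta,\xi)|\le\sup|D_k\xi|\cdot v(\zeta), \tag{14}
$$
where the supremum is over points and outcomes. It bounds the left side of (13) by $2N\min\{v(\phi),v(\theta)\}$. This suffices unless $v(\phi)/v(\theta)\in[1/N,N]$. We may therefore assume
$$
\bar v:=v(\phi)+v(\theta)\le2\sqrt{Nv(\phi)v(\theta)},
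$$
so additive errors of size $O(\bar v)$ are harmless.

**Adapted grids.** Let $\nu_k$ be the measure with density $\mathbb E_k(|\phi'|+|\theta'|)$. Start from $\mathcal G_{-1}=\{0,1\}$. For $k=0,\dots,N$, obtain $\mathcal G_k$ from $\mathcal G_{k-1}$ by adding the first points $t$ at which $\nu_k[0,t]$ reaches $1/N,2/N,\dots$

The grid $\mathcal G_k$ is $\mathcal F_k$-measurable, and each of its cells has $\nu_k$-mass at most $1/N$. Its expected number of interior points is at most $N(N+1)\bar v$.

**Pruning.** Put $\phi^{N+1}=\phi$. For $k=N,\dots,0$, define $\phi^k$ on each cell of $\mathcal G_k$ as follows. If $\phi^{k+1}$ has a nonnegative increment across the cell, keep only the positive part of its derivative, and scale that part down so that the increment is unchanged. Otherwise do the same with the negative part. Keep the values at the grid points. Put $\phi^{-1}=0$, and define $\theta^k$ in the same way.

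Because the grids are nested, $\phi^k$ agrees with $\phi$ on $\mathcal G_k$. It is monotone on each cell, so $|\phi^k|\le1$. Moreover $(\phi^k)'=\rho_k\phi'$ for functions $0\le\rho_0\le\dots\le\rho_N\le1$. This has two consequences.

- **(P1)** For $j\le s$, both $\phi^j$ and $\phi^s-\phi^j$ vanish at $0$ and $1$, are bounded by $2$, and are monotone on each cell of $\mathcal G_s$ with increment at most $2$ in absolute value.
- **(P2)** For disjoint index intervals $(j,s]$, the numbers $v(\phi^s-\phi^j)$ sum to at most $v(\phi)$.

On a cell $I$ of $\mathcal G_k$ we have $|\phi-\phi^k|\le\int_I|\phi'|$. Hence $|\mathbb E_k(\phi-\phi^k)|\le1/N$, and so $|D_k(\phi-\phi^k)|\le2/N$. The same holds for $\theta$. By (14),
$$
|\omega_k(\phi,\theta)-\omega_k(\phi^k,\theta^k)|\le2\bar v/N
$$
and
$$
|\omega_k(\phi^k,\theta^k)-\omega_k(\phi^{k-1},\theta^{k-1})|\le2v(\phi^k-\phi^{k-1})+2v(\theta^k-\theta^{k-1}).
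$$
By (P2) these errors sum to at most $4\bar v$. It remains to bound $\sum_k|\omega_k(\phi^{k-1},\theta^{k-1})|$.

**One block of steps.** Let $\xi$ and $\zeta$ have the properties listed in (P1) for the grid $\mathcal G_s$. We claim that for $\ell\ge1$,
$$
\sum_{s<k\le\min\{s+\ell,N\}}|\omega_k(\xi,\zeta)|\le C\big(\sqrt\ell+\log(2N)\big)\sqrt{v(\xi)v(\zeta)}+\frac{C\bar v}N. \tag{15}
$$
The area of a closed curve splits into the areas over the chords and the area of the inscribed polygon:
$$
\omega(\xi,\zeta)=\sum_I\omega_I(\xi,\zeta)+P(\xi,\zeta),\qquad P(\xi,\zeta)=\frac12\sum_i\xi(t_i)\big(\zeta(t_{i+1})-\zeta(t_{i-1})\big).
$$
Here $I$ runs over the cells of $\mathcal G_s$ and $t_i$ over its interior points. The form $P$ is antisymmetric.

On each atom of $\mathcal F_s$ the grid is fixed, so (11) applies to each cell, with at most $\ell$ steps. Cauchy–Schwarz over cells and atoms bounds their total contribution by $C\sqrt{\ell\,v(\xi)v(\zeta)}$.

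For the polygon, assume without loss of generality that $v(\zeta)\le v(\xi)$. Its contribution equals $\mathbb EP(\tilde S\xi,\zeta)$, where $\tilde S$ is a transform over the steps of the block. Put $p=4\log(2N)$ and $\Lambda=2ep$. Conditionally on $\mathcal F_s$, (B1) bounds the $L_p$ norm of $Z_i=\tilde S\xi(t_i)$ by $2p$. Therefore
$$
\mathbb E_s\big[|Z_i|\mathbf 1_{|Z_i|>\Lambda}\big]\le\Lambda(2p/\Lambda)^p=\Lambda(2N)^{-4}.
$$
The values with $|Z_i|\le\Lambda$ contribute at most $\Lambda v(\zeta)\le\Lambda\sqrt{v(\xi)v(\zeta)}$. The others contribute at most $2\Lambda(2N)^{-4}N(N+1)\bar v\le C\bar v/N$. This proves (15).

**Summing the blocks.** We use the dyadic decomposition from the Rademacher–Menshov theorem. Consider the pairs $(\ell,s)$ where $\ell$ is a power of two, $s+1$ is an odd multiple of $\ell$, and $0\le s<N$. There are at most $N/\ell$ pairs for each $\ell$, and at most $2N$ in all.

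Fix $k$. By the binary expansion of $k$, the intervals $(s-\ell,s]$ for which $k\in(s,s+\ell]$ partition $\{0,\dots,k-1\}$. Telescoping gives
$$
\omega_k(\phi^{k-1},\theta^{k-1})=\sum_{(\ell,s):\,s<k\le s+\ell}\Big[\omega_k(\phi^s-\phi^{s-\ell},\theta^s)+\omega_k(\phi^{s-\ell},\theta^s-\theta^{s-\ell})\Big].
$$
By (P1), the estimate (15) applies to both terms. For fixed $\ell$, Cauchy–Schwarz and (P2) give
$$
\sum_s\sqrt{v(\phi^s-\phi^{s-\ell})\,v(\theta^s)}\le\sqrt{N/\ell}\,\sqrt{v(\phi)v(\theta)},
$$
and likewise for the second term. Finally,
$$
\sum_{\ell=1,2,4,\ldots\le N}\big(\sqrt\ell+\log(2N)\big)\sqrt{N/\ell}\le C\sqrt N\log(2N).
$$
The remainders in (15) sum to $O(\bar v)$. This proves (13).

### B. From Areas to the Norm

Summation by parts gives $\mathrm{TV}(y)=\max_{\lambda\in K}\langle\lambda,y\rangle$, where
$$
K=\big\{(w_{t-1}-w_t)_{t=1}^d:\ w_0,\dots,w_d\in[-1,1]\big\}.
$$
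Every $\lambda\in K$ has partial sums bounded by $2$. By the minimax theorem,
$$
\mathrm{TV}_\eta(y)=\max_{\lambda\in K}\big\{\langle\lambda,y\rangle-\eta\|\lambda\|_1\big\}.
$$

Let $u$ be a random vector with $\|u\|_\infty\le b$ for a constant $b>0$, and let $\lambda$ attain this maximum for $y=Su$. Form the staircase of $(u,\lambda)$, and close it by returning first $\phi$ and then $\theta$ to zero. After rescaling the interval, $\omega(\phi,\theta)=\langle\lambda,u\rangle$. Also $v(\phi)=\mathbb E\,\mathrm{TV}(u)$ and $v(\theta)\le2\,\mathbb E\|\lambda\|_1$. Applying (13) to $\phi/b$ and $\theta/2$ gives
$$
\mathbb E\,\mathrm{TV}_\eta(Su)\le2A\sqrt{b\;\mathbb E\,\mathrm{TV}(u)\;\mathbb E\|\lambda\|_1}-\eta\,\mathbb E\|\lambda\|_1\le\frac{A^2b}{\eta}\,\mathbb E\,\mathrm{TV}(u). \tag{16}
$$

Now let $x$ be any random vector. For $j\in\mathbb Z$, let $y_j$ attain $\mathrm{TV}_{2^j}(x)$ and put $\tau_j=\mathbb E\,\mathrm{TV}(y_j)$. Since $\mathrm{TV}_\eta$ is nonincreasing in $\eta$,
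$$
\mathbb E\|x\|_\circ^2\le\sum_j2^j\tau_j\le2\,\mathbb E\|x\|_\circ^2. \tag{17}
$$
Let $H=\lceil\log_2(4N)\rceil$. For each $i\in\mathbb Z$ write
$$
x=(x-y_{i-H})+\sum_{j=i-H}^{i-1}(y_j-y_{j+1})+y_i .
$$
We treat the three parts separately.

- The transform of the first part has supremum norm at most $2N\,2^{i-H}\le2^{i-1}$.
- The $j$th middle term has supremum norm at most $3\cdot2^j$ and mean variation at most $2\tau_j$. We apply (16) to it with $\eta=2^{i-1}/H$.
- The transform of the last part has mean variation at most $2N\tau_i$.

Since $\mathrm{TV}_{\eta+\eta'}(y+y')\le\mathrm{TV}_\eta(y)+\mathrm{TV}_{\eta'}(y')$, it follows that
$$
2^i\,\mathbb E\,\mathrm{TV}_{2^i}(Sx)\le12A^2H\sum_{j=i-H}^{i-1}2^j\tau_j+2N\,2^i\tau_i .
$$
Sum over $i$ and use (17) for both $x$ and $Sx$. Each $j$ occurs $H$ times, so
$$
\mathbb E\|Sx\|_\circ^2\le(24A^2H^2+4N)\,\mathbb E\|x\|_\circ^2\le CN\log^4(2N)\,\mathbb E\|x\|_\circ^2. \tag{18}
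$$
In particular, the unit ball has $V_N\le C\sqrt N\log^2(2N)$ in every dimension.

### C. What Still Grows with the Dimension

**Proximal functions.** Run binary search for $\lfloor\log_2d\rfloor$ steps, and let $x\in\mathcal M_d$ be the distribution function of $\delta_a$. Each $\mathbb E_{k-1}x$ is the midpoint of the two possible values of $\mathbb E_kx$. These differ by $1$ in the supremum norm, and so by at least $1$ in $\|\cdot\|_\circ$. By (2), $\mathbb E\psi(\mathbb E_kx)$ increases by at least $1/8$ per step. Thus $R^2\ge\lfloor\log_2d\rfloor/8$, whatever the order $q$.

**Subgradient evaluations.** Take $M=L=1$ and give all processors the same function $f$. Consider a deterministic method that makes $T-1$ value-and-subgradient queries in total, all in the unit ball. Treat its mean output as a $T$th query. We use a resisting oracle, assuming $d\ge(512T^2)^T$. Put $\eta=1/(16T)$, and start with an interval of $(512T^2)^T$ coordinates.

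The $k$th query $x$ satisfies $\mathrm{TV}_\eta(x)\le1/\eta$. Split the current interval into $\eta^{-2}$ equal parts. On one of them the entries of $x$ differ by at most $3\eta$. Let $t_k$ be the last coordinate of the left half of that part. If $x_{t_k}\ge1/2$, set $s_k=1$ and keep the right half. Otherwise set $s_k=-1$ and keep the left half. Define
$$
f(y)=\max_{k\le T}\big\{s_k(y_{t_k}-\tfrac12)-4\eta k\big\}.
$$
This function is $1$-Lipschitz. At the $k$th query, every later piece is strictly below the $k$th, so the oracle can answer using only the first $k$ pieces. Every query has value at least $-1/4$. For $a$ in the final interval, the feasible vector $(\mathbf 1_{t\ge a})_t$ has value below $-1/2$. Hence the error exceeds $1/4$.

Combining these two facts with (18), and choosing $h$ large in (5), proves the main result.

**Theorem 2.** *Let $\mathcal X$ be the unit ball of the norm (12).*

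1. *For every connected graph, every $d$ and $M$, and every $N\ge2$, a deterministic $N$-round method with two vectors per message achieves*
$$
\mathrm{Err}\le C\kappa L\,\frac{\log^2N}{\sqrt N}.
$$
2. *Every proximal function on $\mathcal X$, of any order, has range at least $\lfloor\log_2d\rfloor/8$.*
3. *For $M=1$, every deterministic method that accesses the $f_i$ through values and subgradients at feasible points needs $\Omega(\log d/\log\log d)$ queries in total to guarantee error at most $L/4$.*

Padding a vector with zeros does not change (12). The completion of the finitely supported sequences in this norm is therefore a Banach space satisfying (18). By part 2 it is not superreflexive. Its $N$-step UMD constants are nevertheless $O(\sqrt N\log^2N)$.

## V. Faster Rates Force a Proximal Function

Let $Y$ be a Banach space whose unit ball has no proximal function of any order and finite range. By Pisier's renorming theorem [9], $Y$ is not superreflexive. By James's theorem [10], for every $J$ there are then vectors $e_1,\dots,e_J$ and functionals $e_1^*,\dots,e_J^*$, all of norm at most one, with
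$$
\langle e_j^*,e_i\rangle=\tfrac12\mathbf 1_{j\le i}. \tag{19}
$$
Let $E$ be the span of the $e_i$, and restrict the functionals to $E$. We show that the unit ball of $E$ has $V_N\ge c\sqrt{N\log N}$ when $J$ is large in terms of $N$. The logarithm comes from running binary search in $E$ and $E^*$ at the same time.

For $y\in\mathbb R^{2^N}$ and an index set $Q=\{q_1<\dots<q_{2^N}\}$, write $e_Q(y)=\sum_ty_te_{q_t}$, and define $e_Q^*(y)$ likewise. Color $Q$ by the integer parts of $\|e_Q(y)\|$ and $\|e_Q^*(y)\|_*$, as $y$ ranges over the values of $S\delta_a$. These norms are at most $2N$, so the number of colors depends only on $N$. For large $J$, Ramsey's theorem gives $2^{N+1}$ indices all of whose subsets of size $2^N$ have the same color. Fix one such subset $Q_0$.

Take two values $y,y'$ of $S\delta_a$, with digit strings $U,U'$ and intervals $B_j,B_j'$. Divide the $2^{N+1}$ indices into sets $Q,Q'$ so that the coordinates of $y$ and $y'$ appear in the following order:

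1. the intervals $B_1',B_1,B_2',B_2,\dots,B_N',B_N$, omitting $B_j$ if $U_j=0$ and $B_j'$ if $U_j'=0$;
2. the remaining coordinates of $y$;
3. the remaining coordinates of $y'$.

Since $y$ has total mass zero, (4) and (19) give
$$
\langle e_{Q'}^*(y'),e_Q(y)\rangle=-\tfrac12Z,\qquad Z=\sum_{i<j}c_iU_i\,c_jU_j' .
$$
By the choice of the indices,
$$
\tfrac12|Z|\le\big(1+\|e_{Q_0}(y)\|\big)\big(1+\|e^*_{Q_0}(y')\|_*\big). \tag{20}
$$

Put $x=e_{Q_0}(\delta_a)$. Applying (3) on each atom of $\mathcal F_k$ gives $\mathbb E_k\|Sx-S_{k-1}x\|\le V_N+2$. A unit ball has $V_N\ge1$, so (JN) yields $\mathbb E\|Sx\|^2\le CV_N^2$. The same holds for $e_{Q_0}^*(\delta_a)$, because the second expression in (3) is symmetric in the ball and its dual. Hence (20) gives $\mathbb E|Z|\le CV_N^2$ for *every coupling* of two uniform strings $U$ and $U'$.

It remains to choose the coupling. By Hilbert's inequality, the matrix with entries $1/(\pi(j-i))$ for $i\ne j$, and zero diagonal, has norm at most one. It is therefore the cross-covariance $\mathbb Eg_ig_j'$ of two jointly Gaussian standard vectors $g$ and $g'$. Set $U_i=\mathbf 1_{c_ig_i>0}$ and $U_j'=\mathbf 1_{c_jg_j'>0}$. Then
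$$
c_iU_i=\tfrac12\big(c_i+|c_i|\operatorname{sign}g_i\big).
$$
For $i<j$ we have
$$
\mathbb E[\operatorname{sign}g_i\operatorname{sign}g_j']=\frac2\pi\arcsin\frac1{\pi(j-i)}\ge\frac{2}{\pi^2(j-i)} .
$$
Also $\sum_{i<j}c_ic_j\ge-\frac12\sum_ic_i^2\ge-N/2$. Therefore
$$
\mathbb EZ\ge\frac1{8\pi^2}\sum_{i<j}\frac1{j-i}-\frac N8 .
$$
This is at least $cN\log N$ for large $N$. For bounded $N$ we use $V_N\ge1$. With (6), this proves the converse to Theorem 2.

**Theorem 3.** *Let $Y$ be a Banach space whose unit ball has no proximal function. For every $N\ge2$ it has a finite-dimensional subspace whose unit ball satisfies $V_N\ge c\sqrt{N\log N}$. In that geometry, for many blocks and an even number of processors, every $N$-round protocol has worst-case expected error at least*
$$
cL\sqrt{\frac{\log N}{N}}.
$$

Thus the exponent in Theorem 2 cannot be improved by another choice of non-superreflexive norm. Unlike in Theorem 1, a logarithmic factor is unavoidable.

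## VI. Conclusions and Future Work

A proximal function controls the computation in distributed optimization, but bounded communication is possible without one. On products of balls, the best dimension-free rate compatible with its absence lies between $\sqrt{\log N/N}$ and $\log^2N/\sqrt N$. We have not closed this logarithmic gap. Two further problems are to make the auxiliary step of the method efficient, and to describe geometrically the spaces with $V_N=o(N)$.

## Appendix

### A. Proof of equation (5)

Take $L=1$, and write $\mathcal X$ for the whole feasible set $\mathcal X^M$.

**Potentials.** Let $\mathcal Z$ be the product of $\mathcal X$ and the dual unit ball. For $z=(x,\lambda)$ put $q(z)=\langle\lambda,x\rangle$. Let $J$ negate the second component of a pair. For $z\in\mathcal Z$ define
$$
\Phi_k(z)=\inf\ \mathbb E\sum_{j=k+1}^N(-1)^{j-k-1}q(z_j),
$$
where the infimum is over $\mathcal Z$-valued martingales with $z_k=z$. Put $\Phi_k=\infty$ outside $\mathcal Z$. Mixing two martingales in their first step shows that $\Phi_k$ is convex. On $\mathcal Z$ we have $\Phi_N=0$ and
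$$
\Phi_{k-1}\le q+\Phi_k\circ J,\qquad \Phi_0\ge-V_N. \tag{21}
$$
The first inequality follows by making the first step trivial. For the second, recall that $N$ is even, pair consecutive terms, and use $\mathbb E[q(z_j)-q(z_{j-1})]=\mathbb E\langle D_j\lambda,D_jx\rangle$.

A *token* is a pair $s=(s',s'')$, acting on $z$ by $\langle s',x\rangle+\langle\lambda,s''\rangle$. Convex conjugates refer to this pairing.

**The method.** Fix a shortest path for each ordered pair of processors. Let $w_e$ be the number of these paths through edge $e$, divided by $n$. Then $w_e>0$ and $\sum_ew_e=n\kappa$. For all vectors $u_i$,
$$
\frac1n\sum_{i,j}\|u_i-u_j\|\le\sum_{e=\{i,j\}}w_e\|u_i-u_j\|. \tag{22}
$$

Each processor holds one token $s_e$ per incident edge, initially zero. There are $N$ phases of $h$ iterations. At iteration $t$ of phase $k$, processor $i$ computes the dual averaging point
$$
x_i(t)=\underset{x\in\mathcal X}{\operatorname{argmin}}\Big\{\sum_{t'<t}\langle g_i(t')-p_i(t'),x\rangle+\frac{\psi(x)}{a_0}\Big\},\qquad a_0=\frac{\sqrt2R}{3\sqrt T},
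$$
and a subgradient $g_i(t)\in\partial f_i(x_i(t))$. It then finds vectors $u_i(t)$ and $(\mu_e)_{e\ni i}$ such that $p_i(t):=\sum_{e\ni i}w_e\mu_e$ has dual norm at most $2$ and
$$
2\|u_i(t)-x_i(t)\|+\langle p_i(t),x_i(t)\rangle+\sum_{e\ni i}w_e\Phi_k^*\big(J(s_e-(\mu_e,u_i(t)))\big)\le\sum_{e\ni i}w_e\Phi_{k-1}^*(s_e). \tag{23}
$$
At the end of the phase it sends along $e$ the average over the phase of $J(s_e-(\mu_e,u_i(t)))$. The token received along $e$ replaces $s_e$. The output $\hat x_i$ is the average of all the $x_i(t)$.

To see that (23) has a solution, consider tuples $(z_e)_{e\ni i}$ with $z_e=(x_e,\lambda_e)$, and weight the pairing by $w_e$. Define
$$
\Psi((z_e))=2\|y-x_i(t)\|+\Big\langle\sum_ew_e\lambda_e,\,x_i(t)\Big\rangle
$$
if all the $x_e$ equal a common $y$ and $\|\sum_ew_e\lambda_e\|_*\le2$. Put $\Psi=\infty$ otherwise. Then $\Psi\ge\sum_ew_eq(z_e)$, so (21) gives
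$$
\Psi+\sum_ew_e\Phi_k(Jz_e)\ge\sum_ew_e\Phi_{k-1}(z_e).
$$
The conjugate $\Psi^*((\mu_e,u_e))$ is finite exactly when all the $u_e$ equal a common $u$ and $p=\sum_ew_e\mu_e$ has dual norm at most $2$. It then equals $2\|u-x_i(t)\|+\langle p,x_i(t)\rangle$.

The relative interiors of the two domains meet: take $\lambda_e=0$ and $y$ in the interior of $\mathcal X$. So the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [19, Theorem 16.4]. Evaluating at $(s_e)$ gives (23).

**The error.** Average (23) over each phase, using convexity of $\Phi_k^*$, and sum over phases and processors. The potentials telescope. Their initial total is $2n\kappa\Phi_0^*(0)\le2n\kappa V_N$. For a minimizer $x^*$, each final token satisfies $\Phi_N^*(s)\ge\langle s',x^*\rangle+\|s''\|$.

The weighted sum of the final $s'$ is $-\frac1h\sum_{i,t}p_i(t)$. The two tokens on an edge $\{i,j\}$ visit its endpoints alternately and change the sign of $s''$ at each exchange. Their final second components therefore differ by $\pm N(\hat u_i-\hat u_j)$, where $\hat u_i$ is the average of the $u_i(t)$. Dividing by $N$, we get
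$$
\sum_i\Big[2\|\hat u_i-\hat x_i\|+\frac1T\sum_t\langle p_i(t),x_i(t)-x^*\rangle\Big]+\sum_{e=\{i,j\}}w_e\|\hat u_i-\hat u_j\|\le\frac{2n\kappa V_N}N .
$$
Since $\|g_i(t)-p_i(t)\|_*\le3$, the standard regret bound for dual averaging [2] gives
$$
\sum_t\langle g_i(t)-p_i(t),x_i(t)-x^*\rangle\le\frac{R^2}{a_0}+\frac{9a_0T}2=3\sqrt2R\sqrt T .
$$
By convexity, $f_i(\hat x_i)-f_i(x^*)\le\frac1T\sum_t\langle g_i(t),x_i(t)-x^*\rangle$. By the Lipschitz property and (22),
$$
\sum_jF(\hat x_j)\le\sum_i\big[f_i(\hat x_i)+2\|\hat u_i-\hat x_i\|\big]+\sum_{e=\{i,j\}}w_e\|\hat u_i-\hat u_j\| .
$$
Combining these four inequalities proves (5).

**Rounding.** Fix the geometry, graph and $N$, and translate so that $0$ is an interior point. Then $\mathcal Z$ contains a Euclidean ball of radius $\Omega(1/M)$ about the origin and lies in one of radius $O(\sqrt M)$. So $\Phi_k^*$ is $O(\sqrt M)$-Lipschitz, and $\Phi_k^*(s)\ge\Omega(\|s\|_2/M)-O(1)$.

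Rounding token coordinates to multiples of $M^{-2}$ therefore changes the estimates above by $O(1/M)$. Telescoping (23) keeps all potentials $O(1)$, so tokens have Euclidean norm $O(M)$. Thus $O(\log M)$ bits per coordinate suffice.

### B. Proof of equation (6)

Take $L=1$ and $K=N+1$. Choose a martingale in (3) whose terms $\gamma_j=\mathbb E\langle D_j\lambda,D_jx\rangle$ satisfy $\sum_j|\gamma_j|\ge V_N/2$. Put
$$
\gamma=\frac1{4N}\sum_j|\gamma_j|,\qquad\text{so that}\qquad \frac{V_N}{8N}\le\gamma\le\frac{\operatorname{diam}\mathcal X}4 .
$$

**Equalizing the steps.** At time zero, reveal an independent uniform sign $\varsigma$ and an independent uniform $s\in\{1,\dots,2N\}$. Replace $\lambda$ by $\varsigma\lambda$. Perform step $j$ at time $K+2(j-s)$ if $\varsigma\gamma_j>0$, and one unit earlier otherwise. Observe the resulting martingale $(x_k,\lambda_k)$ at times $0,\dots,K$.

For each $k\in\{1,\dots,K\}$, every step with $\gamma_j\ne0$ falls at time $k$ with probability $1/(4N)$. It then contributes $(-1)^{K-k}|\gamma_j|$. Hence $\Gamma(k)=\mathbb E\langle\lambda_k,x_k\rangle$ equals $\Gamma(K)$ when $K-k$ is even, and $\Gamma(K)-\gamma$ when it is odd.

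**A tree of vectors.** Take a tree of depth $K$ with $b=\lceil M^{\alpha+1}\rceil$ children per internal vertex. Run the martingale down the tree, continuing independently along different children. Each leaf $v$ receives a pair $(x_v,\lambda_v)$. If the last common ancestor of $v$ and $w$ has depth $k$, then $\mathbb E\langle\lambda_v,x_w\rangle=\Gamma(k)$.

Repeat this independently for each of the first $M/2$ blocks, and write
$$
\ell_v(x)=\frac2M\sum_{a\le M/2}\langle\lambda_v^{(a)},x^{(a)}\rangle .
$$
For large $M$, Hoeffding's inequality and a union bound over the $b^{2K}$ pairs give an outcome with $|\ell_v(x_w)-\Gamma(k)|\le\gamma/8$ for every pair. Fix this outcome.

On the other $M/2$ blocks $y$, let $t(y)$ be the block average of an affine function that maps $\mathcal X$ onto $[-1,1]$ and has Lipschitz constant $2/\operatorname{diam}\mathcal X$.

**The instance.** Label each internal vertex by a uniform pointer to a child, and each leaf $v$ by a uniform sign $\tau_v$, all independently. Alice holds the labels at depths $k$ with $K-k$ even, and Bob holds the rest. Let $\mathcal L_A$ and $\mathcal L_B$ be the leaves whose paths follow all of Alice's pointers and all of Bob's pointers, respectively. They share exactly one leaf $v^*$.

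Give half of the processors $f$ and the other half $g$, where
$$
f(x,y)=\frac12\max_{v\in\mathcal L_A}\Big\{\ell_v(x)+\frac\gamma2\tau_vt(y)\Big\},\qquad g(x,y)=\frac12\max_{v\in\mathcal L_B}\{-\ell_v(x)\}.
$$
Both are convex and $1$-Lipschitz. Taking $v=v^*$ in both maxima shows that $4F\ge\frac\gamma2\tau_{v^*}t(y)$ everywhere.

Now take $x=x_{v^*}$ and $t(y)=-\tau_{v^*}$. Every other leaf of $\mathcal L_A$ separates from $v^*$ at one of Bob's depths, so $2f\le\Gamma(K)-\gamma/2+\gamma/8$. Every other leaf of $\mathcal L_B$ separates at one of Alice's depths, so $2g\le-\Gamma(K)+\gamma/8$. Thus $\min F\le-\gamma/16$, and an output with $\tau_{v^*}t(y)\ge0$ has error at least $\gamma/16$.

**The sign stays hidden.** Fix the protocol's randomness and one processor. Alice and Bob simulate their halves of the network in $N$ simultaneous exchanges. In a $K$th exchange, the chosen processor announces the guess $-\operatorname{sign}t(y)$ for $\tau_{v^*}$. With messages padded to a fixed length, the transcript has $\Sigma=O(Nn^2M^\alpha)$ bits.

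Let $v_k$ be the vertex at depth $k$ on the path to $v^*$, and let $\Pi_k$ be the transcript after $k$ exchanges. Let $\varepsilon_k$ be the expected total variation distance from uniform of the label of $v_k$, given $(\Pi_k,v_k)$. Then $\varepsilon_0=0$.

Condition on $W=(\Pi_{k-1},v_{k-1})$. Each value of $W$ describes a product set of inputs, so the two inputs remain independent. Let $m$ be the next message of the player who holds depth $k$. Let $t_j$ be the distance from uniform of the label of the $j$th child of $v_{k-1}$, given $(W,m)$.

The pointer $j^*$ at $v_{k-1}$ and the other player's next message are determined by $W$ and that other player's input. Conditioning on them does not change the laws of the children's labels, and conditioning on $m$ does not change the law of $j^*$. Therefore
$$
\varepsilon_k=\mathbb E\,t_{j^*}\le\varepsilon_{k-1}+\frac1b\sum_j\mathbb E\,t_j .
$$
Given only $v_{k-1}$, the children's labels are independent and uniform. Their mutual informations with $(\Pi_{k-1},m)$ therefore sum to at most $\Sigma$. Pinsker's inequality bounds the last average by $\sqrt{\Sigma/(2b)}$.

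For large $M$ this gives $\varepsilon_K\le1/4$, so the guess is wrong with probability at least $1/4$. Every processor thus has expected error at least $\gamma/64\ge V_N/(512N)$. Averaging over the processors and the protocol's randomness, and fixing a worst labeling, proves (6).
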